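# The Price of Limited Clairvoyance in the Shared Memory Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shared memory switch with uniform packets and buffer size $B$ has an explicit optimal offline algorithm, LateQD, due to Bochkov, Davydow, Gaevoy, and Nikolenko. They also showed that no deterministic online algorithm is better than $\sqrt2$-competitive. We ask how far ahead an algorithm must see in order to approach LateQD. For $B\ge3$, any number $N\ge2$ of output ports, and a lookahead of $L\ge B$ time slots, we prove that the optimal deterministic competitive ratio is exactly
$$\frac{2L+4g}{2L+3g},\qquad g=\left\lfloor\frac{B-1}{2}\right\rfloor .$$
For two or three ports the formula holds for every $L\ge1$, and the upper bound extends to $L=0$. Hence Longest Queue Drop is $4/3$-competitive for three ports, which improves the previous bound of $3/2$ and is tight as $B\to\infty$. With sufficiently many ports, the $\sqrt2$ lower bound survives a lookahead of $o(B)$, even for randomized algorithms, whereas a lookahead of $B/5$ breaks it. We also find the exact deterministic ratio when the online algorithm has a larger buffer $M$ and $L\ge4M$.

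## 1 Introduction

When several output ports of a switch share one memory, a buffer management policy has to decide which queues keep their packets during congestion. The right decision depends on future traffic: memory is wasted on a queue that will keep receiving packets, and is valuable to a queue whose input is about to stop. Competitive analysis measures the cost of not knowing this by comparing the throughput of a policy with the offline optimum.

Hahne, Kesselman, and Mansour [11, 2] began this analysis for uniform packets. They proved that Longest Queue Drop (LQD) is $2$-competitive and that no deterministic policy beats $4/3$. Bochkov, Davydow, Gaevoy, and Nikolenko [6] raised the general lower bound to $\sqrt2$. The ratio of LQD is now known to lie between $1.46929591$ [9] and $1.6748$ [4]. To our knowledge, matching bounds were available only for two ports [13]. For three ports the best upper bound was $3/2$ [14].

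The work [6] also identifies the information that an online policy lacks. Its optimal algorithm LateQD simulates an unbounded switch with LIFO queues and drops the packet that would leave this switch last. That departure may be arbitrarily far in the future. On the hard instances of [6], however, it is enough to see one slot ahead. This suggests a natural strengthening of both results: can LateQD be replaced by an algorithm with bounded lookahead, and how much lookahead can the $\sqrt2$ bound withstand?

In this work, we let the algorithm see the arrivals of the next $L$ slots. We show that for $L\ge B\ge3$ and every number of ports $N\ge2$, the best deterministic ratio is exactly
$$\rho(B,L)=\frac{2L+4g}{2L+3g},\qquad g=\left\lfloor\frac{B-1}2\right\rfloor .$$
For large $B$ this is about $1+B/(4L+3B)$. Thus no finite lookahead matches LateQD, and seeing far enough to drain the whole buffer still leaves a ratio of about $8/7$. In this range, randomization can reduce the excess over $1$ only by an $O(1/B)$ fraction.

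The lower bound uses just two ports. The main difficulty is to show that more ports do not help the adversary. We construct an algorithm that interpolates between LQD and LateQD, and analyze it by cutting time into phases backwards from the end of the input. A phase may run a deficit, and we choose the next cut so that the deficit is repaid.

The same method shows that for $N\in\{2,3\}$ the formula is exact for all $L\ge1$. At $L=0$ it gives a new result in the classical model: LQD is $4/3$-competitive for three ports.

For large $N$, some assumption $L=\Omega(B)$ is necessary. We show that for large $B$ the formula fails when $L/B$ stays below $1/20$, and that the $\sqrt2$ bound persists for $L=o(B)$. In contrast, $L\ge B/5$ gives ratio at most $18/13<\sqrt2$.

Finally, we give the algorithm a buffer $M\ge B$ and determine the exact deterministic ratio for $L\ge4M$. For arbitrary $L$, the optimal ratio is $1+\Theta\big(B^2/(M(L+B))\big)$ provided that $M\le B^2/8$ and $N\ge 2M/B$.

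Section 2 reviews earlier work, and Section 3 defines the model. Section 4 constructs the algorithm. Sections 5 and 6 prove the lower and upper bounds, Section 7 derives the exact ratios, and Section 8 concludes.

## 2 Related work

For two ports without lookahead, Kobayashi, Miyazaki, and Okabe [13] obtained the ratio $(4B-4)/(3B-2)$; as noted in [4], their argument requires even $B$. The bound of $3/2$ for three ports is due to Matsakis [14].

Our instances in Section 5.1 extend the classical two-port example [11, 13] by a waiting period. Those in Section 5.2 adapt the staggered instances of [6]. Comparing the packets that only one of two algorithms transmits is standard in the analysis of LQD [11, 4].

The LIFO representation that we use throughout comes from [6]. It turns packets into time intervals. LateQD then becomes the greedy rule for selecting the largest $B$-colorable set of intervals [8, 10], a relative of Belady's paging rule [5].

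Lookahead has been studied for paging [3] and for packets with deadlines, where the $2$-bounded case with one step of lookahead is solved for deterministic algorithms [7, 12]. For shared memory, Credence [1] uses predictions to imitate LQD without push-out. Giving the online algorithm more memory goes back to Sleator and Tarjan [15]. We know of no earlier competitive analysis of the shared memory switch with bounded lookahead.

## 3 Model description

### 3.1 Basic model

A switch has $N\ge2$ output queues and a common buffer. In every time slot, three things happen in order:

1. An arbitrary finite set of packets arrives, each destined for one queue.
2. The algorithm drops packets, new or old, until the rest fit into the buffer. The remaining packets are said to be *stored* in this slot.
3. Every nonempty queue transmits one packet.

Instances are finite, and the run continues until the buffer is empty. We write $\mathrm{OPT}$ for the largest number of packets that can be transmitted with a buffer of size $B\ge3$.

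### 3.2 Lookahead and extra memory

An algorithm has *lookahead* $L\ge0$ if its decisions in slot $t$ depend only on arrivals up to slot $t+L$. Its buffer has size $M\ge B$; the standard case is $M=B$. It is *$\alpha$-competitive* if $\mathrm{OPT}\le\alpha\cdot\mathrm{ALG}$ on every instance, where $\mathrm{ALG}$ is its throughput. For randomized algorithms we use expected throughput and an oblivious adversary. Our lower bounds remain valid if an additive constant is allowed.

The bounds are governed by one finite optimization problem.

**Definition 1.** A triple of positive integers $(k,m,w)$ is *admissible* if
$$k\le N-1,\qquad k+m+w\le B,\qquad w+M-B\le km .$$
With minima taken over admissible triples, let
$$\varphi(k,m,w)=\frac{(k+1)(L+m)}{w},\qquad K_0=\min\varphi,\qquad K=\min\,(\varphi+k).$$

Informally, $k+1$ queues compete for the memory. The online algorithm keeps $m$ packets in a queue where $m+w$ were needed.

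## 4 Explicit construction of the algorithm

Following [6], consider a switch with unbounded memory in which each queue is a stack. Arrivals are pushed in a fixed order, and each nonempty stack pops its top packet at the end of every slot. Let $e(p)$ be the slot in which packet $p$ is popped; we say that $p$ *departs* in this slot. Departure times strictly increase down each stack.

Throughput depends only on queue lengths. We may therefore assume that every algorithm, including the optimal one, transmits from the top of a queue and drops from the bottom. By induction, each of its queues is always a top segment of the corresponding unbounded stack. Hence a packet $p$ is either transmitted exactly in slot $e(p)$ or dropped no later than that slot.

Call $p$ *visible* in slot $t$ if $e(p)\le t+L$, and *hidden* otherwise. With lookahead $L$, an algorithm knows which of its packets are visible and when these depart. In every nonempty queue the top packet is visible, and at most $L+1$ packets are visible.

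**Definition 2.** The algorithm $\mathrm{LateQD}_L$ accepts all arrivals and repeats the following while it holds more than $M$ packets:

- if it holds a hidden packet, it drops the bottom packet of a queue with the most hidden packets;
- otherwise, it drops a packet with the latest departure time.

Ties are broken arbitrarily.

With unlimited lookahead this is LateQD. For $L=0$ only the top packets are visible, so it is LQD.

This also covers the version of LQD that handles the arrivals of a slot one at a time. In that version the maximum queue length cannot grow once the buffer is full, so every queue that loses a packet ends within one of the maximum. Definition 2 reaches the same state with suitable tie-breaking.

**Lemma 1.** Suppose that $\mathrm{LateQD}_L$ drops a packet $p$ from queue $q$ in slot $t$. Then it stores exactly $M$ packets in this slot, and the following hold.

1. If $p$ is visible, every stored packet is visible and departs no later than $p$.
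2. Suppose that $p$ is hidden and is the last packet dropped from $q$ in slot $t$. Let $m-1$ be the number of hidden packets that $q$ stores. Then every queue stores at most $m$ hidden packets, $q$ stores at least $m$ packets, and $e(p)\ge t+L+m$.

*Proof.* Fullness and the first item follow from the definition. For the second item, $q$ had $m$ hidden packets just before $p$ was dropped, and no queue had more. Besides its $m-1$ hidden packets, $q$ stores a visible top packet. The $m-1$ hidden packets depart in distinct slots after $t+L$ and before $e(p)$. ∎

## 5 General lower bounds

### 5.1 Structure of hard instances

A queue that receives one packet per slot transmits continuously, whatever its backlog. The adversary can thus postpone the consequences of an overflow until they fall outside the lookahead window.

**Theorem 1.** Let $(k,m,w)$ be admissible, and suppose that $z=B-k-m-w$ is at most $L$. Every deterministic algorithm with lookahead $L$ and buffer $M$ has competitive ratio at least
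$$1+\frac{w}{(k+1)(L+m)+kw}.$$

*Proof.* The instance uses $k+1$ queues and consists of rounds of $T=L+m+w$ slots. Number the slots of a round from $0$.

- In slot $0$, every queue receives $B$ packets.
- In slots $1,\dots,L$, every queue receives one packet per slot, except that queue $1$ receives nothing in slots $1,\dots,z$.
- In the remaining slots, one queue, the *victim*, receives nothing. Every other queue receives one packet per slot.

Let $a_i$ be the number of packets that the algorithm stores in queue $i$ in slot $0$. These numbers do not depend on the victim of this round. Put $a_1'=a_1-z$ and $a_i'=a_i$ for $i>1$. By admissibility,
$$\sum_i a_i'\le M-z=(w+M-B)+k+m<(k+1)(m+1).$$
Choose a victim $j$ with $a_j'\le m$. During the round, the algorithm transmits at most $a_j'+L\le T-w$ packets from the victim. It therefore transmits at most $(k+1)T-w$ packets in total.

In slot $0$, an offline algorithm stores $m+w$ packets in the victim, one in every other queue, and $z$ additional packets in queue $1$. This makes $B$ packets. Later in the round no queue receives more than one packet per slot, so there is no overflow. All $k+1$ queues transmit in all $T$ slots and end the round empty.

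After the last round the online algorithm transmits at most $M$ further packets. Letting the number of rounds grow gives the ratio $(k+1)T/((k+1)T-w)$, as claimed. ∎

The table shows a round for $M=B=5$, $L=2$, and $(k,m,w)=(1,2,2)$. Each entry lists the victim first. The online algorithm transmits $10$ packets and the offline algorithm transmits $12$.

| Slot | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Arrivals | 5, 5 | 1, 1 | 1, 1 | 0, 1 | 0, 1 | 0, 1 |
| Stored online | 2, 3 | 2, 3 | 2, 3 | 1, 3 | 0, 3 | 0, 3 |
| Stored offline | 4, 1 | 4, 1 | 4, 1 | 3, 1 | 2, 1 | 1, 1 |

**Theorem 2.** Let $2\le n\le\min(N,B)$, $T=L+B-n+1$, and $w=B-n+1-M/n$. If $w>0$, every randomized algorithm with lookahead $L$ and buffer $M$ has competitive ratio at least $1+w/(nT-w)$. In particular, for $M=B$ the ratio is at least
$$1+\frac{B-2}{4L+3B-2}.$$

*Proof.* Use the rounds above with $n$ queues, length $T$, and $z=0$. Choose each victim independently and uniformly. The offline algorithm stores $B-n+1$ packets in the victim and one in every other queue, and transmits $nT$ packets per round.

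The online algorithm stores at most $M/n$ packets in the victim in expectation. Its expected throughput per round is thus at most $(n-1)T+L+M/n=nT-w$. By averaging, some fixed sequence of victims is at least as bad for it. The last claim is the case $n=2$. ∎

### 5.2 The $\sqrt2$ lower bound with short lookahead

When $L$ is small, the adversary gains by letting rounds overlap.

**Theorem 3.** Let $M=B$, let $a,c\ge1$ and $h\ge0$ be integers, and suppose that
$$\tau=\left\lfloor\frac{2(B+L-a)}{c(c+1)}\right\rfloor>L .$$
If $N$ is sufficiently large in terms of these parameters, every randomized algorithm with lookahead $L$ has competitive ratio at least
$$\frac{(a+c)\tau}{a\tau+U},\qquad\text{where}\quad U=\frac{B+(a+1)L+\tau h(h+1)/2}{a+1+h}.$$

*Proof.* There are $r$ periods of $\tau$ slots, each with $a+1$ live queues. Every live queue receives $B$ packets in the first slot of a period and one packet in each of the next $L$ slots. Then a uniformly random live queue, the victim, stops receiving packets. The others receive one packet per slot until the period ends.

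A fresh queue replaces the victim in the next period. A victim's port can be reused after $B+L+h+c$ periods, when it is certainly empty, so $N$ does not depend on $r$.

At the start of a period, an offline algorithm stores $c\tau-L$ packets in the victim and one in every other live queue. Each victim then transmits for $c\tau$ consecutive slots. Occupancy is largest at the starts of periods, where it is at most
$$a+(c\tau-L)+\sum_{i=1}^{c-1}(c-i)\tau\le B .$$
Hence $\mathrm{OPT}\ge r(a+c)\tau$.

Let $u_j\le B+L$ be the number of packets that the online algorithm transmits from the victim of period $j$, from the start of this period until the port is reused. Then
$$\mathrm{ALG}\le ra\tau+\sum_j u_j+B .$$

Consider the first slot of period $j>h$. The current victim stores at least $u_j-L$ packets. It is uniformly distributed among the live queues, independently of the current buffer state. The live queues therefore store at least $(a+1)(\mathbb E u_j-L)$ packets in expectation. For $1\le i\le h$, the victim of period $j-i$ receives no more packets, so it stores at least $u_{j-i}-i\tau$. Thus
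$$(a+1)(\mathbb E u_j-L)+\sum_{i=1}^h(\mathbb E u_{j-i}-i\tau)\le B .$$
Summing over $j$ gives $\sum_j\mathbb E u_j\le rU+O(1)$, where the error term does not depend on $r$. Fix a worst sequence of victims and let $r\to\infty$. ∎

**Corollary 1.** Let $M=B\to\infty$, and let the number of ports be sufficiently large. The following bounds hold for all randomized algorithms.

1. If $L=o(B)$, the competitive ratio is at least $\sqrt2-o(1)$.
2. If $L/B\to\lambda<1/20$, it is at least $\frac{15(1+\lambda)}{11+20\lambda}-o(1)$. This limit is strictly larger than $\lim\rho(B,L)=\frac{4(1+\lambda)}{3+4\lambda}$.

*Proof.* For the first item, fix $c=a$ and $h=\lfloor(\sqrt2-1)a\rfloor$. Then $B/\tau\to a(a+1)/2$ and $L/\tau\to0$, so the bound of Theorem 3 tends to
$$2a\Big/\left(a+\frac{a(a+1)+h(h+1)}{2(a+1+h)}\right).$$
This tends to $\sqrt2$ as $a\to\infty$.

For the second item, take $a=c=3$ and $h=1$. Then $\tau/B\to(1+\lambda)/6>\lambda$, and the bound equals $30\tau/(16\tau+B+4L)$, which has the stated limit. Finally, $15(3+4\lambda)>4(11+20\lambda)$ exactly when $\lambda<1/20$. ∎

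## 6 Upper bound for $\mathrm{LateQD}_L$

Fix an instance and an optimal offline algorithm. From now on, "dropped" and "stored" refer to $\mathrm{ALG}=\mathrm{LateQD}_L$ unless stated otherwise.

A packet is *lost* if only OPT transmits it, and *won* if only ALG does. For an interval $I$ of slots, let $\mathrm{lost}(I)$ and $\mathrm{won}(I)$ count such packets departing in $I$. Put
$$\gamma(I)=\mathrm{lost}(I)-\mathrm{won}(I),$$
and let $A(I)$ be the throughput of ALG in $I$. Over the whole run, $\gamma$ equals $\mathrm{OPT}-\mathrm{ALG}$.

### 6.1 Phases

We scan time backwards. Along with the current slot $s$, we carry a set of lost packets for which we still have to pay.

**Definition 3.** A *boundary* is a triple $(s,s^+,Z)$ with $s\le s^+$ such that:

- no packet departing before $s^+$ is dropped after slot $s$;
- $Z$ is a set of lost packets departing in $J=[s,s^+)$.

The *queues of $Z$* are the destinations of its packets. The *balance* of the boundary is $\nu=|Z|-\mathrm{won}(J)$. Its *credit* $R$ is the number of packets that ALG transmits during $J$ from the queues of $Z$.

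The triple $(s,s,\emptyset)$ is always a boundary. We call it *clean*; it has $\nu=R=0$. For any boundary, OPT stores all of $Z$ in slot $s$, so $\nu\le B$.

Given a boundary, call a dropped packet *relevant* if it departs before $s^+$ and at least one of the following holds:

- (a) it departs before $s$;
- (b) it was visible when dropped;
- (c) it is destined for a queue of $Z$.

Suppose that a relevant packet exists. Let $p$ be the one dropped last, say in slot $t$ from queue $q$. Then $t\le s$. We call $I=[t,s)$ the *phase* of the boundary, $q$ its *critical queue*, and
$$y=\gamma(I)+\nu$$
its *excess*.

**Lemma 2.** Suppose that $y>0$. Then $p$ is hidden in slot $t$. Moreover, there are an integer $m$ and $k$ queues other than $q$, called *holders*, with the following properties.

1. The triple $(k,m,y)$ is admissible.
2. We have $e(p)\ge t+L+m$. ALG transmits from $q$ in every slot of $[t,e(p))$ and drops nothing from $q$ in slots $t+1,\dots,e(p)$.
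3. ALG transmits from every holder in every slot of $I$.
4. In slot $t$, every queue stores at most $m$ hidden packets, and $q$ stores at least $m$ packets. The holders together store at least $y$ hidden packets, and each stores a visible packet.

*Proof.* Let $S$ be the set of $M$ packets stored in slot $t$, and let $O$ be the set of packets that OPT transmits.

The packets of $Z$ and the lost packets departing in $I$ are relevant, so they have been dropped by slot $t$. They depart in slot $t$ or later. OPT therefore stores them in slot $t$, in addition to $S\cap O$. Hence
$$\mathrm{lost}(I)+|Z|\le B-|S\cap O|=|S\setminus O|-(M-B).\tag{1}$$

Suppose that $p$ is visible. By Lemma 1, every packet of $S$ is visible and departs before $s^+$. None is dropped later, since it would be relevant by (b). Thus $|S\setminus O|\le\mathrm{won}(I)+\mathrm{won}(J)$, and (1) gives $y\le0$, a contradiction.

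So $p$ is hidden and satisfies (a) or (c). Any packet that ever lies above $p$ in its stack departs before $p$, and would be relevant by the same condition if dropped. It is thus not dropped after $p$. It is not dropped before $p$ either, because drops are made from the bottom. Hence ALG transmits all these packets. In particular, the second part of Lemma 1 applies. It defines $m$ and completes the proof of item 2.

Let $W$ be the set of hidden packets in $S$ that lie outside $q$ and depart in slot $s$ or later. Every packet of $S\setminus W$ is of one of three kinds:

- it lies above $p$;
- it departs before $s$;
- it is visible, and so departs by slot $t+L<e(p)<s^+$.

In each case it departs before $s^+$ and would be relevant if dropped. ALG therefore transmits it during $I\cup J$. So $|S\setminus O|\le|W|+\mathrm{won}(I)+\mathrm{won}(J)$, and (1) gives
$$y+M-B\le|W|.\tag{2}$$

Define the holders to be the $k\ge1$ queues containing packets of $W$. Each stores a visible top packet, so Lemma 1 and (2) give item 4. They also give $|W|\le km$ and $|W|+k+m\le M$. Together with (2), this proves item 1.

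Finally, the stack of a holder contains a packet of $W$ throughout $I$. In each slot of $I$ it pops a packet lying above that one. The popped packet either belongs to $S$ or arrives after slot $t$. It is not dropped after slot $t$, by (a). Hence ALG transmits it, which proves item 3. ∎

Let $Z'$ be the set of lost packets that depart in $I$ from queues other than $q$. By (a), the triple $(t,s,Z')$ is a boundary. Denote its balance and credit by $\nu'$ and $R'$. A phase with $y>0$ is *complete* if $e(p)<s$, and *truncated* otherwise.

**Lemma 3.** Let $y>0$ and $P=(k+1)(L+m)$. No holder is a queue of $Z'$, and the following hold.

1. For a complete phase, with $x=s-e(p)$,
$$y\le x+\nu+\nu',\qquad A(I)\ge P+kx+R'.$$
2. For a truncated phase, $q$ is a queue of $Z$. With $\delta=e(p)-s$, we have $s-t\ge L+m-\delta$ and
$$y=\nu+\nu',\qquad R\ge\delta,\qquad A(I)\ge P-(k+1)\delta+R'.$$

*Proof.* No lost packet departs from a queue in a slot in which ALG transmits from it. Thus the queues of $Z'$ differ from the holders, and lost packets of $q$ can depart in $I$ only from slot $e(p)$ onwards. This gives the claims about $y$.

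The bounds on $s-t$ and $A(I)$ follow from Lemma 2 by adding the transmissions of $q$, the holders, and the queues of $Z'$.

In a truncated phase $p$ satisfies neither (a) nor (b), so $q$ is a queue of $Z$. It transmits throughout $[s,e(p))\subseteq J$, whence $R\ge\delta$. ∎

### 6.2 Amortization

**Theorem 4.** For all $N\ge2$, $M\ge B$, and $L\ge0$, the following holds. If there is no admissible triple, $\mathrm{LateQD}_L$ is $1$-competitive. Otherwise it is $(1+1/\kappa)$-competitive, where
$$\kappa=\min\{K,\ K_0+L/B\}.$$

*Proof.* Start from a clean boundary placed after all departures. The phase of a clean boundary is nonempty, since $t\le e(p)<s$.

If there is no admissible triple, Lemma 2 gives $\gamma(I)\le0$ for this phase. Continue from $(t,t,\emptyset)$, and repeat until no relevant packet exists. No lost packet departs before the final boundary, so $\mathrm{OPT}\le\mathrm{ALG}$.

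Otherwise, put $\mu=\kappa-K_0\ge0$. Then $\mu B\le L$ and $K_0\ge2L/B\ge\mu$. We maintain a boundary and a *debt* $\Delta$, initially $0$, subject to the invariant
$$\text{either }\Delta=0\text{ and the boundary is clean,}\qquad\text{or }0<\Delta\le\mu\nu-R.\tag{3}$$
In both cases $\nu\ge0$ and $\Delta\le\mu\nu-R$.

While a relevant packet exists, form the phase $I$ and compute
$$D=\Delta+\kappa\gamma(I)-A(I).$$
If $D\le0$, continue with boundary $(t,t,\emptyset)$ and debt $0$. If $D>0$, continue with boundary $(t,s,Z')$ and debt $D$.

We claim that $D>0$ implies $D\le\mu\nu'-R'$ and $t<s$. Since $\gamma(I)=y-\nu$, we have
$$D\le\kappa y-(\kappa-\mu)\nu-R-A(I).\tag{4}$$
Thus $D\le0$ if $y\le0$. Assume $y>0$. Admissibility of $(k,m,y)$ gives $K_0y\le P$ and $Ky\le P+ky$. Hence
$$\kappa y\le P+\min(k,\mu)\,y .$$

*Complete phase.* Here $t\le e(p)<s$. By Lemma 3,
$$\kappa y\le P+kx+\mu\nu+\mu\max(\nu',0).$$
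Substitute this and the bound on $A(I)$ into (4). Since $\kappa\ge2\mu$, we obtain $D\le\mu\max(\nu',0)-R'$. If $D>0$, then $\nu'>0$ and the claim follows.

*Truncated phase.* The boundary is not clean, so $0<\Delta\le\mu\nu-\delta$. Therefore $\mu>0$ and
$$\delta<\mu\nu\le\mu B\le L.$$
In particular, $s-t\ge L+m-\delta>0$. Write $\kappa y=K_0y+\mu\nu+\mu\nu'$. Then (4), Lemma 3, and $\nu\ge\delta/\mu$ give
$$D\le\mu\nu'-R'+K_0y-P-(K_0-\mu)\nu+k\delta\le\mu\nu'-R'+f(\delta),$$
where
$$f(\delta)=K_0y-P+\left(k+1-\frac{K_0}{\mu}\right)\delta .$$
The function $f$ is affine, and $f(0)\le0$. Since $\mu y\le\mu B\le L$, we also have
$$f(L)=K_0\left(y-\frac L\mu\right)-(k+1)m\le0 .$$
Thus $f(\delta)\le0$, which proves the claim.

The invariant is therefore preserved. Each step either decreases $s$ or produces a clean boundary, and a step from a clean boundary decreases $s$. So the process stops.

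When it stops, no packet is relevant. Hence $Z=\emptyset$, the debt is $0$ by (3), and no lost packet departs before $s$. In every step, $\kappa\gamma(I)-A(I)$ is at most the new debt minus the old one. Summing over all steps gives $\kappa(\mathrm{OPT}-\mathrm{ALG})\le\mathrm{ALG}$. ∎

## 7 Exact competitive ratios

### 7.1 Long lookahead

**Lemma 4.** Let $M=B$ and $\theta=L/(2g)$. Every admissible triple satisfies
$$\varphi(k,m,w)\ge\frac{k+1}{k}\big((k+1)\theta+1\big),\tag{5}$$
with equality for the admissible triple $(1,g,g)$. Moreover, $K=3+4\theta$, so $1+1/K=\rho(B,L)$.

*Proof.* Admissibility gives $m\ge w/k$, and hence $w(k+1)/k\le w+m\le B-k$. It follows that $w(k+1)/k\le2g$. For $k=1$ this holds by integrality, and for $k\ge2$ it holds because $B-2\le2g$. These two bounds give (5), and equality for $(1,g,g)$ is immediate.

Since $(k+1)^2/k\ge4$ and $(k+1)/k+k\ge3$, we get $\varphi+k\ge4\theta+3$. Again $(1,g,g)$ gives equality. ∎

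**Theorem 5.** Let $M=B$, $N\ge2$, and $L\ge B$. The optimal deterministic competitive ratio is exactly $\rho(B,L)$, and $\mathrm{LateQD}_L$ attains it.

*Proof.* Theorem 1 with the triple $(1,g,g)$ gives the lower bound.

For the upper bound, the right-hand side of (5) equals
$$4\theta+2+\frac{k-1}{k}\big((k-1)\theta-1\big).$$
As $\theta\ge1$, this is at least $4\theta+2$. Hence $K_0=K-1$, and Theorem 4 applies with $\kappa=K$. ∎

By Theorem 2, every randomized algorithm has ratio at least $1+(1-O(1/B))(\rho(B,L)-1)$, uniformly in $L$.

**Corollary 2.** If $M=B$ and $L\ge B/5$, then $\mathrm{LateQD}_L$ is $18/13$-competitive for every $N$.

*Proof.* Here $\theta\ge1/5$, so (5) gives $\varphi\ge(k+1)(k+6)/(5k)$. This is at least $12/5$ because $(k-2)(k-3)\ge0$ for integers $k$. Since $K\ge3$, Theorem 4 applies with $\kappa\ge13/5$. ∎

### 7.2 Two and three ports

With at most three ports, only a phase with one holder can leave a debt. This removes the restriction on $L$.

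**Theorem 6.** Let $M=B$ and $N\in\{2,3\}$. For every $L\ge0$, $\mathrm{LateQD}_L$ is $\rho(B,L)$-competitive. This is optimal among deterministic algorithms if $L\ge1$ or $B$ is odd.

*Proof.* For the triple $(1,g,g)$, the parameter $z$ of Theorem 1 is $0$ for odd $B$ and $1$ for even $B$. This gives the lower bound.

For the upper bound, run the process from the proof of Theorem 4 with $\kappa=K\ge3$. Replace the second alternative of (3) by the following condition: the boundary was produced by a phase with one holder and excess $y^+>0$, and
$$0<\Delta\le\min(\nu,y^+)-R.\tag{6}$$
It suffices to show that $D>0$ implies $y>0$, $k=1$, $t<s$, and $D\le\min(\nu',y)-R'$. The end of the proof is then unchanged.

Inequality (4) holds with $\mu=1$, so $y\le0$ again implies $D\le0$. For $y>0$, the bounds $Ky\le P+ky$ and $K\ge3$ turn (4) into
$$D\le P+ky-2\nu-R-A(I).\tag{7}$$
If $k=2$, every queue is critical or a holder. In that case $Z'=\emptyset$ and $\nu'\le0$.

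*Complete phase.* We have $t<s$. By (7), Lemma 3, and $k\le2$,
$$D\le k(y-x)-2\nu-R'\le k\min(\nu',y)-R'.$$
This is the required bound for $k=1$, and it gives $D\le0$ for $k=2$.

*Truncated phase.* Now (6) holds, and $R\ge\delta$ gives $\delta<\min(\nu,y^+)$. The queue $q$ is a queue of $Z$. The other two queues were therefore the critical queue and the holder of the phase that produced the boundary.

Apply Lemma 2 to that phase, which starts in slot $s$. Its holder stores at least $y^+$ hidden packets and a visible one. Its critical queue stores at least $y^+$ packets, by admissibility. So in slot $s$ the two queues other than $q$ store at least $2y^++1$ packets.

If $t=s$, Lemma 2 for the current phase bounds the number of hidden packets of that holder by $m$. Then $y^+\le m\le\delta$, a contradiction. Hence $\ell=s-t\ge1$.

If $k=1$, then (7), Lemma 3, and $\delta<\nu$ give
$$D\le y-2\nu+\delta-R'\le y-\nu-R'=\min(\nu',y)-R' .$$

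Suppose that $k=2$. In slot $t$ the buffer is full, and the two queues other than $q$ store at most $2(L+1+m)$ packets. Nothing is dropped from $q$ in slots $t+1,\dots,s$, so $q$ shrinks by at most $\ell$ between slots $t$ and $s$. The other two queues thus grow by at most $\ell$ in total. Using $L+m\le\ell+\delta$, we obtain
$$2y^++1\le2(L+1+m)+\ell\le3\ell+2\delta+2 .$$
All three queues transmit throughout $I$, so
$$\Delta\le y^+-\delta\le\frac{3\ell+1}{2}\le3\ell=A(I).$$
Since $\gamma(I)=\nu'\le0$, we get $D\le0$. ∎

**Corollary 3.** In the classical model ($M=B$, $L=0$) with three ports, LQD is $4/3$-competitive under every tie-breaking rule. No deterministic algorithm is better for odd $B$. For every $B$, no randomized algorithm is better than $(4B-4)/(3B-2)$.

*Proof.* Set $L=0$ in Theorems 6 and 2. ∎

### 7.3 Extra memory

**Theorem 7.** Let $M\ge B$, $N\ge2$, and $L\ge4M$, and suppose that an admissible triple exists. The optimal deterministic competitive ratio is exactly
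$$1+\frac1K=1+\max_{(k,m,w)\text{ admissible}}\ \frac{w}{(k+1)(L+m)+kw},$$
and $\mathrm{LateQD}_L$ attains it.

*Proof.* Theorem 1 gives the lower bound. Let $(k,m,w)$ minimize $\varphi$, so that $K\le K_0+k$. By Theorem 4, it suffices to prove $k\le4M/B$.

Suppose otherwise, so that $k\ge5$. Minimality has three consequences.

- First, $km<M$, and hence $4m\le B-1$. This is clear for $m=1$. For $m\ge2$, the triple $(k,m-1,w)$ must be inadmissible, which gives $km<M-B+w+k<M$.
- Second, $k\le m$. Otherwise $(k-1,m+1,w)$ is admissible, and it has smaller $\varphi$ because $k<L$.
- Third, $k+m+w\ge B-1$. Otherwise $(k,m+1,w+1)$ is admissible, and it has smaller $\varphi$ because $w<L$.

Together these give $w\ge2m$. Let $u=\lceil m/(k-1)\rceil$. Since $5\le k\le m$,
$$(k+1)(u-1)\le\tfrac32m\le\tfrac34w,\qquad ku\le k+\tfrac54m<B .$$
The triple $(k-1,\,m+u,\,w-u+1)$ is admissible. It has smaller $\varphi$ exactly when
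$$kuw<(L+m)\big(w-(k+1)(u-1)\big).$$
The right-hand side is at least $Lw/4\ge Bw$, so this inequality holds. This contradicts minimality. ∎

For arbitrary lookahead, we obtain the trade-off up to a constant factor, as well as the exact amount of memory that replaces clairvoyance.

**Theorem 8.** The following hold for every finite $L\ge0$ and $M\ge B$.

1. $\mathrm{LateQD}_L$ has competitive ratio at most $1+\dfrac{B^2}{M(4L+B)}$.
2. If $M\le B^2/8$ and $N\ge2M/B$, every randomized algorithm has competitive ratio at least $1+\dfrac{B^2}{12M(L+B)}$.
3. A $1$-competitive algorithm, deterministic or randomized, exists if and only if $M\ge\max_{1\le n\le N}n(B-n+1)$. In that case LQD is $1$-competitive without lookahead. For $N\ge B/2$, the threshold is $\lfloor(B+1)^2/4\rfloor$.

*Proof.* (1) Every admissible triple satisfies $M\le km+B-w\le(k+1)(B-w)$. Hence
$$\frac{k+1}{w}\ge\frac{M}{w(B-w)}\ge\frac{4M}{B^2}.$$
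Also $km\ge w+M-B\ge wM/B$. Thus $K_0\ge M(4L+B)/B^2$, and Theorem 4 applies.

(2) Use Theorem 2 with $n=\lceil2M/B\rceil\le3M/B$. Then $n-1\le B/4$ and $M/n\le B/2$. So $w\ge B/4$, while $nT\le3M(L+B)/B$.

(3) If $M<n(B-n+1)$ for some $n\le N$, Theorem 2 gives a ratio above $1$. Conversely, an admissible triple has $w\ge1$ and $m\le B-k-1$, so
$$M\le k(B-k-1)+B-1<(k+1)(B-k).$$
The right-hand side is $n(B-n+1)$ for $n=k+1\le N$. At or above the threshold there is thus no admissible triple, and Theorem 4 applies with $L=0$. The threshold is largest at $n=\lceil B/2\rceil$. ∎

## 8 Conclusion

We have measured how much of the advantage of LateQD can be recovered with bounded lookahead. For equal buffers of size $B\ge3$, we have shown that:

- the optimal deterministic ratio is exactly $\rho(B,L)$ for every $N\ge2$ when $L\ge B$, and for every $L\ge1$ when $N\in\{2,3\}$;
- LQD is $4/3$-competitive for three ports, which is tight for odd $B$ and as $B\to\infty$;
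- with sufficiently many ports, the $\sqrt2$ lower bound holds asymptotically against randomized algorithms with lookahead $o(B)$, and it fails at lookahead $B/5$.

With an online buffer $M\ge B$, we have found the exact deterministic ratio for $L\ge4M$.

For $N\ge4$, we do not determine the exact ratio with short lookahead, which includes the classical case $L=0$. For large $B$ and unrestricted $N$, the value of $L/B$ beyond which two ports are the worst case lies between $1/20$ and $1$. Finding it is a natural next step.
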